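# Exact Rates in the Sliding Block Central Limit Theorem for Memoryless Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel proved a sliding block central limit theorem, without a rate, for individual sequences that are memoryless together with their centered squares. We find the exact worst-case rate in the Kolmogorov distance. For blocks of length $m$ it is $m^{-1/2}\log m$ if the sequence is bounded, and $m^{-(p-2)/(2p-2)}$ if the sequence has an empirical moment of order $p$, for every $p>2$. The first rate is a case of an explicit bound that tends to zero under Nobel's hypotheses alone. No mixing is assumed, and conditional variances given the full past need not be constant. Each rate is attained by one fixed sequence at all large block lengths.

**Key words and phrases.** Individual sequence, memoryless, Berry–Esseen bound, stationary martingale difference.

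## 1 Introduction

A deterministic substitute for random noise can be tested by trying to predict it, or by checking that its statistics look right. Nobel [11] showed that these tests are related. If neither a sequence nor its squares can be usefully predicted from a finite window of their own past then, under a mild moment condition, the histogram of its block sums is nearly normal once the blocks are long.

His theorem does not say how long the blocks must be. The answer is not the one familiar from independent variables, for which three moments give an error of order $m^{-1/2}$. For memoryless sequences every additional moment improves the worst-case rate, and a logarithmic factor remains even on an alphabet of five letters. This paper proves matching upper and lower bounds.

### 1.1 Memoryless Sequences and Sliding Blocks

Let $\mathbf x=x_1,x_2,\ldots$ be real numbers, and write $x_i^j=(x_i,\ldots,x_j)$. Following [11], call $\mathbf x$ *memoryless* with centering constant $c(\mathbf x)$ if
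$$\liminf_{n\to\infty}\frac1n\sum_{i=k+1}^n\Big[(g(x_{i-k}^{i-1})-x_i)^2-(c(\mathbf x)-x_i)^2\Big]\ge0$$
for all $k\ge0$ and all bounded continuous $g:\mathbb R^k\to\mathbb R$. The sequence has an *empirical moment of order $s+$* if $\sup_n n^{-1}\sum_{i\le n}|x_i|^s\phi(|x_i|)<\infty$ for some continuous $\phi\ge0$ that increases strictly to infinity.

**Definition:** A sequence $\mathbf x$ is *standard* if it has an empirical moment of order $2+$, and $\mathbf x$ and $\mathbf x^2$ are memoryless with $c(\mathbf x)=0$ and $c(\mathbf x^2)=1$.

Apart from the degenerate case of zero variance, these are the hypotheses of [11, Theorem 2] after an affine change of scale. Let $\Phi$ be the standard normal distribution function, and set
$$\Delta_m(\mathbf x)=\limsup_{n\to\infty}\ \sup_{t\in\mathbb R}\left|\frac1n\sum_{i=1}^n I\Big\{\frac{x_{i+1}+\cdots+x_{i+m}}{\sqrt m}\le t\Big\}-\Phi(t)\right|.$$
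Since $\Phi$ is continuous, Nobel's theorem can be stated as follows.

**Theorem A** *If $\mathbf x$ is standard, then $\Delta_m(\mathbf x)\to0$.*

### 1.2 Overview of Related Work

Frongillo and Nobel [4] extended the theory of memoryless sequences to other loss functions. We know of no published rate for Theorem A, so the closest quantitative results are those for martingales.

The weak limits of a standard sequence are stationary martingale differences whose squares have conditional mean one *given the earlier squares*. This is weaker than constant conditional variance. For example, if the $\zeta_i$ are independent fair signs, then $X_i=\zeta_i(1+\zeta_{i-1}/2)^{1/2}$ has independent squares, yet its past determines $X_i^2$.

For bounded martingale differences whose conditional variances have a deterministic sum, Bolthausen [1] obtained the rate $m^{-1/2}\log m$. The bounds of Heyde and Brown [7], Haeusler [5], Mourrat [10], and Su and Sun [14] allow the average conditional variance $V$ to be random, at the cost of a term $\|V-1\|_q^{q/(2q+1)}$. In the example above that term is of order at least $m^{-1/4}$. The rate $m^{-1/2}$ is available under weak dependence assumptions [8, 13], which are not made here.

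Dedecker, Merlevède and Rio [2, 3] obtained the rate $m^{-(p-2)/(2p-2)}$ for $2<p<3$, and $m^{-1/4}\sqrt{\log m}$ for $p=3$, under summability conditions on conditional variances. For $p=3$ and constant conditional variances the logarithm is not needed [1, Theorem 1]. Proposition 3.1 of [3] gives a lower bound of order $m^{-(p-2)/(2p-2)}$ for every $p>2$. We know of no earlier matching upper bound for $p>3$. The lower bounds in [1, 3] use nonstationary arrays designed for one terminal time, so they do not apply to sliding blocks.

Several of our tools are borrowed. Gaussian smoothing with a recursive estimate is used in [1], and Skorokhod embedding is used for rates in [7]. Choosing skewness or rare large steps according to the current partial sum is the idea behind the examples in [1, 3, 14]. Our upper bounds compare the embedding clock with ordinary time on geometrically growing blocks, and exploit the clustering of the visits of a sliding sum to a short interval. Our lower bounds come from a stationary rule that accounts at once for every window containing the current step.

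### 1.3 Outline

Section 2 states the upper and lower bounds. Section 3 describes the extremal sequences. Section 4 contains the proofs, with two technical lemmas proved at its end.

## 2 Overview of Principal Results

The letters $C$ and $c$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $p$ in statements about $p$-th moments.

### 2.1 A Rate for Every Standard Sequence

For a standard sequence define
$$\Lambda(a)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n(x_i^2-a^2)^+,\qquad a\ge0 .$$
This function is continuous and nonincreasing, and $\Lambda(0)=1$ by the law of large numbers in [11, Proposition 1]. Hence the equation $\Lambda(\epsilon\sqrt m)=\epsilon$ has a unique solution $\epsilon_m\in(0,1]$. The moment of order $2+$ gives $\Lambda(a)\to0$ as $a\to\infty$, so $\epsilon_m\to0$. The following result therefore contains Theorem A.

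**Theorem 1** *For every standard sequence and every $m\ge1$,*
$$\Delta_m(\mathbf x)\le C\,\epsilon_m\log(e/\epsilon_m).$$
*In particular, if $|x_i|\le a$ for all $i$ and $m\ge a^2$, then*
$$\Delta_m(\mathbf x)\le C\frac a{\sqrt m}\log\frac{e\sqrt m}a .$$

### 2.2 Sequences with a Moment of Order $p$

Let $\gamma_p=\limsup_n n^{-1}\sum_{i\le n}|x_i|^p$. Inserting $\Lambda(a)\le\gamma_pa^{2-p}$ in Theorem 1 gives a power of $m$ times a logarithm. The logarithm can be removed.

**Theorem 2** *If $\mathbf x$ is standard, $2<p<\infty$ and $\gamma_p<\infty$, then for every $m\ge1$,*
$$\Delta_m(\mathbf x)\le C\,\gamma_p^{1/(p-1)}\,m^{-(p-2)/(2p-2)}.$$

### 2.3 Optimality

**Theorem 3** *(a) For every integer $a\ge2$ there is a standard sequence with values in $\{-2,-1,0,1,2\}\cup\{a\}$ such that*
$$\Delta_m(\mathbf x)\ge c\,\frac a{\sqrt m}\log\frac{\sqrt m}a\qquad\text{for all } m\ge Ca^2 .$$

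*(b) For every $p>2$ there is a standard integer sequence with $\gamma_p<\infty$ such that*
$$\Delta_m(\mathbf x)\ge c\,m^{-(p-2)/(2p-2)}\qquad\text{for all } m\ge1.$$

**Remark:** The Lévy and Kolmogorov distances to $\Phi$ agree within an absolute factor. The three theorems thus also give the exact rates when the metric in [11, Theorem 2] is the Lévy metric.

**Remark:** For each large $m$, the proof of Theorem 3 produces a stationary ergodic martingale difference sequence, with conditional variance one given its entire past, that attains the stated error. Hence stationarity does not improve the worst-case rates in the lower bounds of [1, 3] discussed above. The process depends on $m$, while the individual sequence does not.

## 3 Examples with Slow Convergence

### 3.1 A Family of Markov Chains

Let $\mu$ give masses $(1,4,6,4,1)/16$ to $-2,\ldots,2$, and let $\mathbf 1_j$ be the unit mass at $j$. For an integer $a\ge2$ put
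$$\nu_a=\mu+\frac{\mathbf 1_a-a\mathbf 1_1+(a-1)\mathbf 1_0}{8a(a-1)}-\frac{\mathbf 1_1-2\cdot\mathbf 1_0+\mathbf 1_{-1}}{16}.$$
This is a probability measure. Write $\nabla f(s)=f(s+2)-3f(s+1)+3f(s)-f(s-1)$. Expand $f(a)-af(1)+(a-1)f(0)$ in second differences, and subtract $f(1)-2f(0)+f(-1)$ from each of them. This gives
$$\int f\,d(\nu_a-\mu)=\sum_{j=0}^{a-2}c_j\nabla f(j),\qquad c_j=\frac{\binom{a-j}2}{8a(a-1)},\qquad\sum_jc_j=\frac{a+1}{48}.\tag{1}$$
As $\nabla$ annihilates quadratics, $\nu_a$ has mean zero and variance one, like $\mu$.

Let $M$ and $A_0$ be large absolute integers, to be fixed in Lemma 6. Given $m$ and $a$, let $\mathcal R$ be a nonempty set of integers, any two differing by a factor of at least two, with
$$r\ge A_0a\quad\text{and}\quad Mr^2\le m/4\qquad(r\in\mathcal R).\tag{2}$$
In terms of $S_l=X_1+\cdots+X_l$, define
$$\Gamma_r=\{|S_l+\sqrt l\,|<r\text{ for }0\le l\le Mr^2\},\qquad \Omega_r=\Gamma_r\cap\{3r<S_{m-1}\le4r\}.$$
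The events $\Omega_r$, $r\in\mathcal R$, are disjoint and depend only on $X_1^{m-1}$. Draw $X_m$ from $\nu_a$ if one of them occurs, and from $\mu$ otherwise. Applying the shifted rule at every time defines a Markov chain of order $m-1$ on a finite alphabet. Choose any stationary ergodic law for it, and call the result the *$(m,a,\mathcal R)$-chain*.

### 3.2 A Single Sequence for All Block Lengths

The usual concatenation of typical words combines countably many chains into one sequence. For a stationary process $X$ let
$$\rho_m(X)=\sup_{t\in\mathbb R}|P(S_m\le t)-\Phi(t/\sqrt m)|.$$

**Lemma 1** *Consider a countable family of stationary ergodic processes, each taking finitely many integer values and having conditional mean zero and conditional variance one given its past. Suppose that $E|X_0|^p\le K<\infty$ throughout the family, for some $p>2$. Then there is a standard sequence $\mathbf x$, using only values of these processes, such that $\gamma_p\le K+1$ and $\Delta_m(\mathbf x)\ge\rho_m(X)$ for every $m$ and every $X$ in the family.*

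## 4 Proofs of Principal Results

We use the Doob and Burkholder–Davis–Gundy (BDG) inequalities, in discrete and continuous time, and Itô's formula; see [6, 12].

### 4.1 Weak Limits

For a stationary process $(X_i)_{i\in\mathbb Z}$ put $\mathcal F_k=\sigma(X_i:i\le k)$ and $\mathcal G_k=\sigma(X_i^2:i\le k)$. Call the process *standard* if
$$E[X_k\mid\mathcal F_{k-1}]=0,\qquad E[X_k^2\mid\mathcal G_{k-1}]=1.$$

**Lemma 2** *For each standard sequence and each $m$ there is a standard process with $\rho_m(X)=\Delta_m(\mathbf x)$, such that $E(X_0^2-a^2)^+\le\Lambda(a)$ for all $a$ and $E|X_0|^p\le\gamma_p$ for all $p>2$.*

**Proof:** Take a subsequence along which the limit superior in $\Delta_m$ is attained. By tightness and diagonalization we may assume that the empirical laws of the $k$-blocks converge weakly for every $k$. The limits are the marginals of a stationary process $X$.

Lemma 3 of [11] states that the weak limits of a memoryless sequence with centering constant zero and an empirical moment of order $1+$ are martingale differences. Apply it to $\mathbf x$ and to $\mathbf x^2-1$, and pass to the infinite past by martingale convergence. This shows that $X$ is standard. The moment inequalities follow from the portmanteau theorem.

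Finally, if two distribution functions are at Lévy distance $h$, their Kolmogorov distances to $\Phi$ differ by at most $2h$. Hence $\rho_m(X)=\Delta_m(\mathbf x)$. ∎

### 4.2 Smoothing and Blocking

From now on $X$ is a standard process. We need a version of $\rho_n$ with random thresholds. Put
$$\delta_n=\sup_t|P(S_n\le t)-E\Phi(t/\sqrt n)|,\qquad d_m=\max_{1\le n\le m}\sqrt n\,\delta_n,$$
where $t$ ranges over real $\mathcal F_0$-measurable variables. Then $\rho_n\le\delta_n$ and $d_m\le\sqrt m$. For $\mathcal F_0$-measurable $t$ and $h\ge0$,
$$P(|S_k-t|\le h)\le\frac{Eh+2d_m}{\sqrt k},\qquad1\le k\le m.\tag{3}$$

Fix positive integers $b,n$ with $b^2\le n\le m$. Let $L_j=2^jb^2$ and $k_j=(n+b^2-L_j)^+$, and let $J$ be the first index with $k_J=0$. For $0\le j<J$, *block $j$* is the interval $(k_{j+1},k_j]$. When $j$ is fixed we write $k=k_j$, $L=L_j$ and $\ell=k_j-k_{j+1}$, so that $1\le\ell\le L\le2n$. Define
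$$D_j=\left|E\Phi\Big(\frac{t-S_k}{\sqrt L}\Big)-E\Phi\Big(\frac{t-S_{k-\ell}}{\sqrt{L+\ell}}\Big)\right|,\qquad w=e^{-|t-S_k|/\sqrt L},\qquad w'=e^{-|t-S_{k-\ell}|/\sqrt L}.$$

**Lemma 3** *We have*
$$\delta_n\le\frac{6b}{\sqrt n}+2\sup_t\sum_{j<J}D_j,\tag{4}$$
*and the same inequality holds for $\rho_n$ with $t$ restricted to constants. For every block,*
$$Ew+Ew'\le C(\sqrt L+d_m)/\sqrt n.\tag{5}$$

**Proof:** Let $G(t)=P(S_n\le t)-E\Phi(t/\sqrt n)$ and
$$\tilde G(t)=\int G(t+bz)\,d\Phi(z)=E\Phi\Big(\frac{t-S_n}b\Big)-E\Phi\Big(\frac t{\sqrt{n+b^2}}\Big).$$
Telescoping gives $|\tilde G(t)|\le\sum_jD_j$. For constants $s\ge0$ we have $G(t+s)\ge G(t)-s/\sqrt n$. As $[-2,2]$ contains a set of Gaussian measure $3/4$,
$$\pm\tilde G(t\pm2b)\ge\tfrac34\big(\pm G(t)-4b/\sqrt n\big)-\tfrac14\delta_n .$$
Taking suprema proves (4). The argument for constant thresholds is identical.

If $L\ge n/4$, then (5) is trivial. Otherwise $k-\ell\ge n/2$, and (5) follows from (3) and the identity
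$$e^{-|z|/\sqrt L}=\int_0^\infty e^{-u}I\{|z|\le u\sqrt L\}\,du.\tag{6}$$
∎

### 4.3 The Error of One Block

Fix a block and write $D$ for its error. Throughout this subsection we shift time so that the block is $(0,\ell]$. Then $t-S_{k-\ell}$ becomes an $\mathcal F_0$-measurable variable $y$.

The Skorokhod embedding for martingales [6, Theorem A.1], applied to the conditional law given $\mathcal F_0$, gives the following.

**Lemma A** *The variables $(X_i)_{i\le\ell}$ can be realized on a filtered space whose initial sigma-field contains $\mathcal F_0$, together with a Brownian motion $B$ in that filtration and stopping times $0=T_0\le\cdots\le T_\ell$, so that $B(T_i)=S_i$ and $ET_i=i$. In particular, $B$ is independent of $\mathcal F_0$.*

Put
$$T=T_\ell,\qquad\tau=T\wedge(\ell+L/2),\qquad Z=|\tau-\ell|/L\le1.$$
The process $\Phi((y-B(s))/\sqrt{L+\ell-s})$ is a bounded martingale for $s\le\ell+L/2$. Stop it at $\tau$. For $L/2\le v\le2L$ we have $|\partial_v\Phi(z/\sqrt v)|\le CL^{-1}e^{-|z|/\sqrt L}$. Since $Z=1/2$ when $\tau<T$, it follows that
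$$D\le C\,E[wZ;\tau=T]+P(Z\ge1/2).\tag{7}$$

We next compare $\tau$ with a sum of squares. Fix $a\in(0,\infty]$ and let $U_i=X_i^2\wedge a^2$. Let $T_i'$ be the smaller of $T_i$ and the first time after $T_{i-1}$ at which $|B(s)-B(T_{i-1})|=a$. Set
$$\beta_i(s)=B(s\wedge T_i')-B(s\wedge T_{i-1}).$$
Let $H_s=\beta_i(s)$ on $(T_{i-1},T_i']$, with $H_s=0$ outside these intervals. Write $H^*=\sup_s|H_s|\le a$, and define
$$N=2\int_0^\tau H\,dB,\qquad R=\sum_{i=1}^\ell(T_i-T_i')+\sum_{i=1}^\ell(\beta_i(T)^2-U_i).$$
Every summand of $R$ is nonnegative. Since $E\beta_i(T)^2=E(T_i'-T_{i-1})$, we have $ER=\ell E(X_0^2-a^2)^+$. Itô's formula gives
$$\sum_i\beta_i(\tau)^2=N+\sum_i(\tau\wedge T_i'-\tau\wedge T_{i-1}).$$
If $\tau=T$, this says that $\tau=\sum_iU_i+R-N$. If $\tau<T$, at most one of the paths $\beta_i$ has begun but not finished at time $\tau$, so
$$\ell<\tau\le\sum_iU_i+R-N+(H^*)^2.$$
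In both cases
$$LZ\le\Big|\sum_{i=1}^\ell U_i-\ell\Big|+R+|N|+(H^*)^2I\{\tau<T\}.\tag{8}$$

**Lemma 4** *Suppose that $\lambda\ge1$, $E(X_0^2-a^2)^+\le\epsilon=e^{-\lambda}$ and $\sqrt L\ge8a\lambda$. Put*
$$\xi=\frac1{a\sqrt L}\Big|\sum_{i=1}^\ell\big(U_i-E[U_i\mid\mathcal G_{i-1}]\big)\Big|.$$
*Then $E[e^\xi\mid\mathcal G_0]\le2e$, $P(T>\ell+L/2)\le C\epsilon$, and*
$$D\le C\epsilon+\frac{Ca}{\sqrt L}\big(Ew'+E[w\xi]\big).\tag{9}$$

**Proof:** The variables $Y_i=(U_i-E[U_i\mid\mathcal G_{i-1}])/(a\sqrt L)$ satisfy $|Y_i|\le1$ and $E[Y_i^2\mid\mathcal G_{i-1}]\le1/L$. Thus $E[e^{\pm Y_i}\mid\mathcal G_{i-1}]\le1+1/L$, which gives the first claim.

Let $R'=R+\sum_iE[(X_i^2-a^2)^+\mid\mathcal G_{i-1}]$. Then $ER'\le2L\epsilon$, and (8) gives
$$LZ\le a\sqrt L\,\xi+R'+|N|+a^2I\{\tau<T\}.$$
The quadratic variation of the integral defining $N$ is at most $6a^2L$. Hence $E[N^2\mid\mathcal F_0]\le6a^2L$ and $Ee^{|N|/(a\sqrt L)}\le2e^3$. If $Z\ge1/2$, one of the first three terms on the right is at least $L/8$. Markov's inequality now gives $P(Z\ge1/2)\le C\epsilon$, and with it the second claim.

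On $\{\tau=T\}$ we have $w\le w'\exp(\max_{s\le3L/2}|B(s)|/\sqrt L)$. The Cauchy–Schwarz inequality, conditional on $\mathcal F_0$, yields $E[w|N|;\tau=T]\le Ca\sqrt L\,Ew'$. Substitution in (7) proves (9). ∎

**Lemma 5** *Let $p>2$ and $K=E|X_0|^p<\infty$. Put $q=\max(p/2,p-2)$ and $\kappa=KL^{1-p/2}$. Then*
$$D\le C\kappa+C\kappa^{1/q}(Ew)^{1-1/q}.$$

**Proof:** By (7), Hölder's inequality and $w\le1$, it suffices to show that $EZ^q\le C\kappa$. Note that $K\ge1$. Use (8) with $a=\infty$, so that $R=0$, and write $Q=\sum_{i\le\ell}X_i^2$. Three terms remain, and each may be truncated at $L$ because $Z\le1$.

*The term $(H^*)^2$.* Let $\beta_i^*=\sup_s|\beta_i(s)|$ and $t_i=T_i-T_{i-1}$. The martingale $\beta_i$ is bounded in $L^2$ and has terminal value $X_i$. The Doob and BDG inequalities give
$$E(\beta_i^*)^p+Et_i^{p/2}\le CK.\tag{10}$$
As $q\ge p/2$,
$$E\big(1\wedge (H^*)^2/L\big)^q\le L^{-p/2}\sum_iE(\beta_i^*)^p\le C\kappa.$$

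*The term $N$.* By BDG, $E|N|^q\le CE(\int_0^\tau H_s^2ds)^{q/2}$. If $p\le4$, subadditivity, Hölder's inequality and (10) bound this by
$$C\sum_iE[(\beta_i^*)^{p/2}t_i^{p/4}]\le CKL.$$
If $p>4$, Hölder's inequality, (10) and $\tau\le3L/2$ bound it by
$$CL^{q/2-1}\sum_iE[(\beta_i^*)^{p-2}t_i]\le CKL^{q/2}.$$
In either case $E|N/L|^q\le C\kappa$.

*The term $Q-\ell$.* If $p\le4$, BDG in the filtration $(\mathcal G_i)$ and subadditivity give $E|Q-\ell|^{p/2}\le C\sum_iE|X_i^2-1|^{p/2}\le CKL$, as required.

Let $p>4$. Put $V_i=X_i^2\wedge L$ and $W_j=\sum_{i=1}^j(V_i-E[V_i\mid\mathcal G_{i-1}])$. Then
$$E\big(1\wedge|Q-\ell-W_\ell|/L\big)^q\le E|Q-\ell-W_\ell|/L\le2E(X_0^2-L)^+\le2\kappa.$$
Let $\sigma$ be the first $j\le\ell$ with $V_1+\cdots+V_j>2L$, or $\ell$ if there is none. In the first case $W_\sigma>L$. Hence $L\wedge|W_\ell|\le|W_\sigma|$ always. Also $\sum_{i\le\sigma}V_i\le3L$, so Hölder's inequality gives
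$$\Big(\sum_{i\le\sigma}V_i^2\Big)^{q/2}\le(3L)^{q/2-1}\sum_{i\le\ell}V_i^{1+q/2}\le(3L)^{q/2-1}\sum_{i\le\ell}|X_i|^p.$$
By BDG,
$$E|W_\sigma|^q\le CE\Big(L+\sum_{i\le\sigma}V_i^2\Big)^{q/2}\le CKL^{q/2}=C\kappa L^q.$$
This completes the proof. ∎

### 4.4 The General Upper Bound

**Proposition 1** *Let $0<\epsilon\le1/e$, $\lambda=\log(1/\epsilon)$ and $a=\epsilon\sqrt m$. If $X$ is standard and $E(X_0^2-a^2)^+\le\epsilon$, then*
$$d_m\le Ca\lambda^2\qquad\text{and}\qquad\rho_m(X)\le C\epsilon\lambda .$$

**Proof:** Since $1-a^2\le\epsilon$, we have $a\ge1/2$. Take $b=\lceil Aa\lambda\rceil$, with $A\ge8$ to be chosen. Lemma 4 then applies to every block, and $J\le C\lambda$.

*Step 1: random thresholds.* From $\xi\le\lambda+e^{\xi-\lambda}$ we get $E[w\xi]\le\lambda Ew+2e\epsilon$. By (5) and (9),
$$D_j\le C\epsilon+\frac{Ca\lambda}{\sqrt{L_j}}\cdot\frac{\sqrt{L_j}+d_m}{\sqrt n}.$$
Sum over $j$, and use (4) and $\epsilon\sqrt n\le a$. This gives
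$$\sqrt n\,\delta_n\le6b+Ca\lambda^2+CA^{-1}d_m,$$
with $C$ independent of $A$. The inequality is trivial for $n<b^2$, so it holds for all $n\le m$. Fix an absolute $A$ with $C/A\le1/2$ and maximize over $n$. Then $d_m\le Ca\lambda^2$.

*Step 2: clustering of visits.* We may assume $b^2\le m$, since otherwise $\rho_m\le b/\sqrt m\le C\epsilon\lambda$. Take $n=m$ and a constant threshold $t$. We claim that every block satisfies
$$E[w\xi]\le C(\sqrt L+a\lambda^2)/\sqrt m.\tag{11}$$
If $L\ge m/4$, this follows from $E\xi\le2e$. Suppose that $L<m/4$, so that $k\ge m/2$. For a constant $h\ge0$ let
$$F_i=\{|S_{k+iL}-S_{iL}-t|\le h\},\qquad i\ge0.$$
We first show that for every integer $v\ge1$,
$$P(F_0\cup\cdots\cup F_{v-1})\le C\big(h+\sqrt{vL}+a\lambda^2\big)/\sqrt m.\tag{12}$$

Put $u=vL$. We may assume $u<m/4$, since otherwise (12) is trivial. On the union in (12), $|S_k-S_u-t|\le h+h_1+h_2$, where
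$$h_1=\max_{0\le i\le u}|S_u-S_i|,\qquad h_2=\max_{0\le i\le u}|S_{k+i}-S_k|.$$
The variable $h_1$ is $\mathcal F_u$-measurable, and $Eh_1\le3\sqrt u$ by Doob's inequality.

Embed the increments in $(k,k+u]$ by Lemma A. The tail bound for $T$ in Lemma 4 used only that lemma's hypotheses and $\ell\le L$, so it applies with both parameters equal to $u$. Thus, outside an event of probability $C\epsilon$, we have $h_2\le B^*:=\max_{s\le3u/2}|B(s)|$. Here $B^*$ is independent of $\mathcal F_k$ and $EB^*\le C\sqrt u$.

Condition on $B^*$, and apply (3) with time shifted by $u$. The probability in (12) is at most
$$C\epsilon+\frac{h+C\sqrt u+2d_m}{\sqrt{k-u}}.$$
As $k-u\ge m/4$, Step 1 gives (12).

Now let $\xi_i$ be the variable $\xi$ computed on $(k+iL-\ell,k+iL]$. These intervals are disjoint. Successive conditioning in $(\mathcal G_j)$ and Lemma 4 give $E\exp(\sum_{i\in\mathcal I}\xi_i)\le(2e)^{|\mathcal I|}$ for each finite set $\mathcal I$. Because $t$ is constant, $(\xi_i,I_{F_i})$ is stationary. Lemma 7 below and (12) therefore yield
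$$E[\xi;F_0]\le4\sum_{s\ge0}2^{-s}P(F_0\cup\cdots\cup F_{2^s-1})\le C\big(h+\sqrt L+a\lambda^2\big)/\sqrt m.$$
Integrating over $h$ by means of (6) proves (11).

*Step 3: conclusion.* Combine (5), (9) and (11) with the version of (4) for constant thresholds:
$$\rho_m\le\frac{6b}{\sqrt m}+C\sum_{j<J}\Big(\epsilon+\frac a{\sqrt{L_j}}\,\epsilon\lambda^2\Big)\le C\epsilon\lambda+C\frac ab\,\epsilon\lambda^2\le C\epsilon\lambda.$$
∎

**Theorem 1** For every standard sequence, $\Delta_m(\mathbf x)\le C\epsilon_m\log(e/\epsilon_m)$.

**Proof:** If $\epsilon_m>1/e$, the bound is trivial. Otherwise apply Proposition 1, with $\epsilon=\epsilon_m$, to the process in Lemma 2. If $|x_i|\le a$, then $\epsilon_m\le a/\sqrt m$. The statement for bounded sequences follows because $\epsilon\log(e/\epsilon)$ increases on $(0,1]$. ∎

### 4.5 The Upper Bound under a Moment Condition

**Theorem 2** For every standard sequence and $p>2$, $\Delta_m(\mathbf x)\le C\gamma_p^{1/(p-1)}m^{-(p-2)/(2p-2)}$.

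**Proof:** By Lemma 2 it suffices to show that every standard process with $K=E|X_0|^p<\infty$ satisfies
$$d_m\le C(K\sqrt m)^{1/(p-1)}.\tag{13}$$
Let $a=(K\sqrt m)^{1/(p-1)}\ge1$ and $b=\lceil Aa\rceil$, with $A\ge1$. For $b^2\le n\le m$ put
$$\theta=(a+d_m)/\sqrt n,\qquad s_j=\sqrt{L_j}/a\ge2^{j/2}A.$$
In block $j$ we have $\kappa=(a/\sqrt m)s_j^{2-p}\le\theta s_j^{2-p}$, and (5) gives $Ew\le C\theta s_j$.

Since $1<q<p-1$, the number $\eta=(p-1)/q-1$ lies in $(0,p-2)$. Lemma 5 gives $D_j\le C\theta s_j^{-\eta}$. Summing this geometric series in (4),
$$\sqrt n\,\delta_n\le6b+CA^{-\eta}(a+d_m).$$
This also holds for $n<b^2$. Choose $A$, depending only on $p$, so that $CA^{-\eta}\le1/2$. Maximizing over $n\le m$ proves (13). ∎

### 4.6 Lower Bounds

**Lemma 6** *The absolute integers $M$ and $A_0$ can be chosen so that every $(m,a,\mathcal R)$-chain satisfies*
$$\rho_m\ge ca\sum_{r\in\mathcal R}\frac{P(\Omega_r)}r-\frac1{\sqrt m}\tag{14}$$
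*and*
$$\frac{cr-4d_m}{\sqrt m}\le P(\Omega_r)\le\frac{r+4d_m}{\sqrt m}\qquad(r\in\mathcal R).\tag{15}$$

**Proof:** Let $S_l^\circ$ be a sum of $l$ independent variables with law $\mu$. For integers $s$ put $f_l(s)=P(s+S_l^\circ>0)$ and $\pi_l(s)=P(S_l^\circ=s)$. Telescoping, stationarity and (1) give
$$\begin{aligned}P(S_m>0)-P(S_m^\circ>0)&=\sum_{l=0}^{m-1}E\big[f_l(S_m-S_l)-f_{l+1}(S_{m-1}-S_l)\big]\\&=\sum_{r\in\mathcal R}\sum_{j=0}^{a-2}c_j\,E\Big[\sum_{l=0}^{m-1}\nabla f_l(S_{m-1}-S_l+j);\ \Omega_r\Big].\end{aligned}\tag{16}$$
Since $\pi_l(s)=2^{-4l}\binom{4l}{2l+s}$,
$$\nabla f_l(s)=\pi_l(s+1)-2\pi_l(s)+\pi_l(s-1)=2^{-4l}\binom{4l+2}{2l+1+s}\frac{4s^2-4l-2}{(4l+1)(4l+2)}.$$
For $l\ge1$, Fourier inversion also gives
$$|\nabla f_l(s)|\le\frac2\pi\int_{-\pi}^\pi\sin^2(z/2)\cos^{4l}(z/2)\,dz\le Cl^{-3/2}.$$

On $\Omega_r$, for $l\le Mr^2$, the argument $s=S_{m-1}-S_l+j$ lies between $2r+\sqrt l$ and $6r+\sqrt l$. Thus $4s^2-4l-2\ge14r^2$, and all these terms of the inner sum in (16) are nonnegative. Suppose that $M\ge2$ and that $r$ exceeds a suitable absolute constant. By the de Moivre–Laplace theorem, each term with $r^2\le l\le2r^2$ is then at least $c_0r^{-3}$, where $c_0>0$ does not depend on $M$.

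The terms with $l>Mr^2$ have total absolute value at most $C/(r\sqrt M)$. Fix $M$ so large that the inner sum is at least $c_0/(2r)$. Then (14) follows from $\sum_jc_j\ge a/48$ and $P(S_m^\circ>0)\ge\frac12-m^{-1/2}$.

The upper bound in (15) follows from (3). For the lower bound, let $2c_1>0$ be the Wiener measure of the open set
$$\{\omega\in C[0,M]:|\omega(u)+\sqrt u|<1\text{ for all }u\}.$$
We claim that $P(\Gamma_r)\ge c_1$ if $A_0$ is large. Otherwise there is a sequence of counterexamples with $a/r\to0$. Their polygonal paths $u\mapsto S_{ur^2}/r$ have martingale increments bounded by $a/r$, with conditional variances exactly $r^{-2}$. Such paths converge weakly to Brownian motion by the martingale invariance principle [9]. The portmanteau theorem gives $\liminf P(\Gamma_r)\ge2c_1$, a contradiction.

Let $n=m-1-Mr^2$, which is at least $m/2$. On $\Gamma_r$, the event $\Omega_r$ asks that $S_{m-1}-S_{Mr^2}$ lie in an $\mathcal F_{Mr^2}$-measurable interval of length $r$. By (2) this interval is contained in $[-3\sqrt m,3\sqrt m]$, so it has $\mathcal N(0,n)$ measure at least $cr/\sqrt m$. Apply the definition of $\delta_n$ to its two endpoints, replacing both by zero off $\Gamma_r$. We obtain
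$$P(\Omega_r)\ge cP(\Gamma_r)\,r/\sqrt m-2\delta_n,$$
which proves (15). ∎

**Theorem 3** The rates for bounded sequences and for sequences with a moment of order $p$ are attained, in the form stated in Section 2.3.

**Proof:** (a) Let $\epsilon=a/\sqrt m$, and suppose that $\lambda=\log(1/\epsilon)$ exceeds a large absolute constant. Take
$$\mathcal R=\{2^ia:\ i\in\mathbb N,\ \lambda^3\le2^i\le e^{\lambda/2}\}.$$
This set satisfies (2) and has at least $c\lambda$ elements. The chain is standard and bounded by $a$, so Proposition 1 gives $d_m\le Ca\lambda^2$. By (15), $P(\Omega_r)\ge cr/\sqrt m$ for all $r\in\mathcal R$. By (14), $\rho_m\ge c\epsilon\lambda$. Apply Lemma 1 to these chains, one for each $m\ge Ca^2$.

(b) Let $a=\lceil m^{1/(2p-2)}\rceil$ and $\mathcal R=\{r\}$, where $r=Aa$ and $A\ge A_0$ is an integer to be chosen. Since $p>2$, condition (2) holds for all $m$ that are large enough in terms of $A$ and $p$.

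Let $K=E|X_0|^p$, which is finite. By (13), $d_m\le CK^{1/(p-1)}a$. The definition of $\nu_a$, the upper bound in (15), and $a^{p-1}\le2^{p-1}\sqrt m$ give
$$K\le2^p+a^{p-2}P(\Omega_r)\le C\big(A+K^{1/(p-1)}\big).$$
As $p-1>1$, it follows that $K\le CA$, with $C$ independent of $A$ and $m$. The lower bound in (15) now reads
$$P(\Omega_r)\ge\big(cA-CA^{1/(p-1)}\big)\,a/\sqrt m.$$
Fix $A$ so large that the right side is at least $cr/(2\sqrt m)$. Since $a\to\infty$, (14) gives
$$\rho_m\ge ca/\sqrt m\ge c\,m^{-(p-2)/(2p-2)}$$
for all large $m$. The $p$-th moments of these chains are bounded uniformly in $m$, so Lemma 1 applies.

The resulting sequence is integer valued, and hence $\Delta_m\ge(\Phi(m^{-1/2})-\frac12)/2>0$ for every $m$. Decreasing $c$ covers the finitely many remaining block lengths. ∎

### 4.7 Selection and Concatenation

It remains to prove two auxiliary results. The first is a union bound weighted by description length, in the manner of Peierls' counting argument. The events in it may depend on the variables $\xi_i$ in any way.

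**Lemma 7** *Let $\xi_i\ge0$ be random variables and $F_i$ events such that $(\xi_i,I_{F_i})_{i\ge0}$ is stationary. Suppose that $E\exp(\sum_{i\in\mathcal I}\xi_i)\le(2e)^{|\mathcal I|}$ for every finite nonrandom set $\mathcal I$. Then*
$$E[\xi_0;F_0]\le4\sum_{s\ge0}2^{-s}P(F_0\cup\cdots\cup F_{2^s-1}).$$

**Proof:** For $\mathcal I\subseteq\{0,\ldots,2^n-1\}$, let $v(\mathcal I)$ count the dyadic subintervals of $[0,2^n)$, of length at least one, that meet $\mathcal I$. These intervals form a binary tree that determines $\mathcal I$. The tree is specified by recording which children of each vertex are present. Hence at most $4^v$ sets have $v(\mathcal I)=v$. Since $|\mathcal I|\le v(\mathcal I)$,
$$E\sum_{\mathcal I}\exp\Big(\sum_{i\in\mathcal I}\xi_i-4v(\mathcal I)\Big)\le\sum_{v\ge0}(8e^{-3})^v\le2.$$
Keep only the term indexed by the random set $\{i<2^n:F_i\text{ occurs}\}$. Jensen's inequality and stationarity give
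$$2^nE[\xi_0;F_0]\le\log2+4\sum_{s=0}^n2^{n-s}P(F_0\cup\cdots\cup F_{2^s-1}).$$
Divide by $2^n$ and let $n\to\infty$. ∎

**Proof of Lemma 1:** List the processes so that each appears infinitely often. From a typical path of the $j$-th process in the list, take a word $\mathbf w_j$ so long that the following hold, whatever letters precede it. Averages are over the positions $i$ of the word.

1. The average of $|x_i|^p$ is at most $K+1$.
2. For every function $g$ with $|g|\le1$, the averages of $g(x_{i-j}^{i-1})x_i$ and $g(x_{i-j}^{i-1})(x_i^2-1)$ have absolute value at most $1/j$.
3. The empirical law of $x_{i-j+1}^i$ is within $1/j$, in total variation, of the $j$-dimensional law of the process.

The ergodic theorem provides such words, because the alphabet is finite and the preceding letters affect only the first $j$ positions.

Build $\mathbf x$ in stages. At stage $j$, repeat $\mathbf w_j$ until the length of the stage is at least $j$ times the combined length of all earlier stages and $\mathbf w_{j+1}$. An initial segment $x_1^n$ then consists of complete words and part of one word whose full length is $o(n)$. By property 1, that part contributes $o(n)$ to $\sum_{i\le n}(1+|x_i|^p)$. Hence $\gamma_p\le K+1$, and $\mathbf x$ has an empirical moment of order $2+$.

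By property 2, for every $k$ and every bounded $g$,
$$\frac1n\sum_{i=k+1}^ng(x_{i-k}^{i-1})\,x_i\to0,\qquad\frac1n\sum_{i=k+1}^ng(x_{i-k}^{i-1})(x_i^2-1)\to0.$$
Apply the inequality $(g-z)^2-(\alpha-z)^2\ge-2(g-\alpha)(z-\alpha)$ with $(z,\alpha)=(x_i,0)$ and with $(z,\alpha)=(x_i^2,1)$. It shows that $\mathbf x$ and $\mathbf x^2$ are memoryless with centering constants $0$ and $1$.

Finally, fix $m$ and a process $X$ in the family. At the ends of the stages devoted to $X$, property 3 makes the empirical law of the $m$-blocks converge in total variation to the law of $X_1^m$. Thus $\Delta_m(\mathbf x)\ge\rho_m(X)$. ∎
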